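# REMOVING A CUE NEED NOT END GRADIENT STARVATION

Claude

*Autonomous unpublished manuscript*

## Abstract

When a spurious cue suppresses another feature, a natural repair is to delete the cue and keep training. We prove that this repair can fail completely. We study two-layer ReLU networks with biases, trained by unregularized logistic gradient flow from a small random initialization with dominant output weights. The weak feature may have any finite distribution with balanced classes and zero class means. The cue is sufficiently strong and reliable, but imperfect. With probability exponentially close to one in the width, a finite exposure makes every hidden unit affine on the cue-free inputs forever, whether the cue is then kept or removed. The required exposure depends on neither the width nor the initialization scale. The weak response is then exactly zero and no refitted linear head can recover it, although cue-free training from the same initialization reaches a positive response. On XOR, for symmetrized initializations and symmetric trajectories, we also determine the effect of the other interventions. From a checkpoint where removal leaves accuracy at chance forever, randomizing the cue restores perfect accuracy. Removal itself succeeds if the cue was perfectly reliable. Thus the transience conjectured for imperfect cues in linear networks does not extend to ReLU networks, and the two interventions can have opposite outcomes.

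## 1 Introduction

Suppose that a classifier has begun to rely on a watermark that usually matches the label. Once the problem is noticed, the watermark can be erased from the training images, or it can be reassigned at random. Either change leaves only the intended feature to predict the label. Will continued training now learn that feature?

Anonymous (2026) studies this question within a controlled account of *gradient starvation*. That work compares matched runs with an informative cue, an uninformative cue, and no cue. In a noiseless two-layer linear model, a perfect cue of strength $\rho$ permanently reduces the weak response to the fraction $1/(1+\rho^2)$ of its cue-free value. An imperfect cue is conjectured to cause only a transient deficit. In CIFAR-10 experiments, removing the cue and randomizing it each recover about 7.6 points of accuracy; their equivalence was not tested.

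These findings suggest three broader statements: lasting starvation needs a perfect cue, it needs the cue to remain present, and the two repairs are interchangeable. We show that all three fail with one hidden ReLU layer.

We establish three results for gradient flow from a small initialization with dominant output weights. First, for every finite weak feature with balanced classes and zero class means, finite exposure to a suitable imperfect cue makes the weak response zero forever, even after removal. Second, for symmetric trajectories on XOR, randomization repairs the same checkpoints and brings the response ratio back to one. Third, in that example a perfect cue leaves damage that removal does repair.

## 2 Related Work

**Starvation and shortcuts.** Pezeshki et al. (2021) analyze feature competition in a linearized, regularized model. LaBonte & Muthukumar (2026) prove that SGD prioritizes a linear shortcut over an XOR feature, and study later recovery in an idealized single-unit model. Kirichenko et al. (2023) find that core features often survive and can be recovered by refitting the last layer. We follow training for infinite time, across a change of cue, in a case where no such features survive. The three reference runs and the two interventions come from Anonymous (2026).

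**Early alignment.** Maennel et al. (2018) observed that small ReLU units align with a few directions. Boursier & Flammarion (2025), the closest technical work, make this quantitative. They also give a three-point regression problem on which networks of every width converge to the least-squares linear predictor. Holzmüller & Steinwart (2022) give another failure of this kind. We borrow the dominant-output initialization and the alignment calculation in Lemma 2 from Boursier and Flammarion. Our failure covers a general class of distributions, is caused by the cue, and persists on data that the same initialization would otherwise learn from.

**Loss of plasticity.** Temporary deficits can have lasting effects in experiments (Achille et al., 2019) and in deep linear models (Kleinman et al., 2024). Lyle et al. (2024) identify effectively linear units as one empirical cause. Joudaki et al. (2026) prove that manifolds of frozen or cloned units are invariant. Zhao et al. (2026) give a two-unit example in which SGD stalls for an exponentially long time after pretraining, while gradient flow recovers. Here gradient flow itself enters a trap from random initialization, at arbitrarily large width, and never leaves it.

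## 3 Comparing interventions

### 3.1 Data and measurement

The weak feature $x\in\mathbb R^d$ and label $y\in\{-1,1\}$ have a finitely supported distribution. We take $\|x\|\le1$ and assume that the support of $x$ spans $\mathbb R^d$. We also assume

$$\Pr(y=1)=\tfrac12,\qquad \mathbb E[x\mid y]=0,\qquad \mathbb E[y\mid x]\not\equiv0. \tag{1}$$

The feature is therefore predictive, but only nonlinearly. XOR and parities are examples. The cue $s$ equals $\rho y$ with probability $r$ and $-\rho y$ otherwise, independently of $x$ given $y$. We call the corresponding examples *agreeing* and *conflicting*.

With $z=(x,s,1)$ and $u_j=(w_j,v_j,b_j)$, the network and its weak response are

$$f(x,s)=\sum_{j=1}^n c_j[u_j\cdot z]_+,\qquad M=\mathbb E[y\,f(x,0)].$$

By (1), $M=0$ whenever $f(\cdot,0)$ is affine on the support of $x$.

### 3.2 Runs and training

Run B uses the informative cue, run N uses $r=1/2$, and run W uses $s=0$. The *removal* and *randomization* runs follow B until time $T$, then use the data of W and N, respectively.

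All runs share one initialization. Independently for each unit, $c_j=\pm\varepsilon/\sqrt n$ with a fair sign, and the coordinates of $u_j/|c_j|$ are independent and uniform on $[-\frac1{2\sqrt{d+2}},\frac1{2\sqrt{d+2}}]$. In particular, $\|u_j\|\le|c_j|/2$.

Both layers follow gradient flow on $L=\mathbb E\log(1+e^{-yf})$. For almost every $t$,

$$\dot u_j=c_j\widetilde G_j,\qquad \dot c_j=\widetilde G_j\cdot u_j,\qquad \widetilde G_j=\tfrac12\mathbb E\big[(y-\tanh(f/2))\,\sigma_j(z)\,z\big]. \tag{2}$$

The gate $\sigma_j(z)$ is *admissible*: it is one if $u_j\cdot z>0$, zero if $u_j\cdot z<0$, and any number in $[0,1]$ otherwise. A unit is *silent* if $u_j\cdot z\le0$ on every current training input. As in standard backpropagation, a silent unit does not move. Solutions need not be unique, and our first theorem covers all of them.

## 4 How a cue outlasts its removal

This section describes the results and their mechanism. Appendix B contains the formal statements and proofs.

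### 4.1 Removal can restore nothing

Let $\pi$ be the larger of two numbers: the smallest positive probability of a pair $(x,y)$, and the smallest conditional probability $\Pr(y\mid x)$. Suppose that

$$\rho^2>2,\qquad r<1,\qquad \frac{r\pi}{1-r}>\frac{\rho^2+2}{\rho^2-2}. \tag{3}$$

For any distribution satisfying (1) and any $\rho>\sqrt2$, this holds when $r$ is sufficiently close to one. With a fixed rate of label noise, the condition does not depend on the size of the support.

Under (3), there is an exposure time $T_0$ such that, for small $\varepsilon$ and with high probability,

$$M^{\rm remove}(t)=M^{\rm B}(t)=0\qquad\text{for all }t\ge T_0\text{ and all }T\ge T_0.$$

Meanwhile, W eventually stays above a positive target (Theorem 1). At time $T_0$ the outputs are only $O(\varepsilon^2)$, so the damage is complete before the training loss has appreciably moved.

Each unit either becomes silent or specializes to one cue value. A specialized unit acquires a positive bias that makes it active on every cue-free input. After removal, units of opposite signs act on the same inputs and cancel. The loss settles at $\log2$ before any bias shrinks enough to restore a nonlinearity.

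### 4.2 Randomization can restore everything

Let $x$ be uniform on $\{\pm e_1,\pm e_2\}$, with $y=1$ on $\pm e_1$ and $y=-1$ on $\pm e_2$. This is XOR, and (3) holds for $\rho\ge4$ and $0.9\le r<1$. For this example we symmetrize the initialization and consider trajectories that preserve the symmetry (Appendix B.5). Table 1 gives the outcomes.

**Table 1:** Long-time behavior on XOR under the assumptions of Theorem 2.

| Training data | Weak response | Cue-free accuracy |
|---|---|---|
| No cue | $\log t+\log\log t+O(1)$ | 100% |
| Uninformative cue | $\log t+\log\log t+O(1)$ | 100% |
| Imperfect cue, kept | $0$ | chance |
| Imperfect cue, then removed | $0$ | chance |
| Imperfect cue, then randomized | $\log t+\log\log t+O(1)$ | 100% |
| Perfect cue, then removed | $\log t+\log\log t+O(1)$ | 100% |

Randomization keeps the two groups of units on separate inputs, so they cannot cancel. Both must shrink, and they do so by retracing their earlier paths. We show that the last unit captured by the cue is suited to XOR. It is the first to be released, and it restarts feature learning. This takes time at least of order $\varepsilon^{-2}$.

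Both references reach every fixed positive target, and for small $\varepsilon$ they first do so after $T_0$. The relative deficit of B at either crossing is therefore one. Its time-integrated deficit, divided by the integrated positive part of the reference response, also tends to one. Hence the three-run criterion of Anonymous (2026) is met at all large budgets, for any thresholds below one.

### 4.3 A perfect cue is easier to undo

With a perfect cue, some units are silent only because conflicting examples never occur. Removal wakes them, and they learn XOR. With an imperfect cue, every $x$ appears with both cue values. A silent unit is then also silent at their midpoint $s=0$. Conflicting examples eliminate the reserve that removal would have used.

## 5 Discussion and conclusion

In the linear model of Anonymous (2026), a permanent perfect cue leaves a positive fraction of the weak response. With ReLU units, a temporary imperfect cue can leave none. No recovery guarantee for cue removal can therefore cover the networks and data considered here.

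The results concern exact gradient flow with biases, a small initialization with dominant output weights, and a cue that is exactly conditionally independent of the feature. They do not cover weight decay or stochastic gradients. Recovery by randomization is proved only for symmetric XOR trajectories. We neither decide the conjecture for linear networks nor claim that this mechanism occurs in the CIFAR-10 experiments.

## References

A. Achille, M. Rovere, and S. Soatto. Critical learning periods in deep networks. *ICLR*, 2019.

Anonymous. Weak learning failure alone is not gradient starvation. Submission to ICLR 2027, 2026.

E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. *JMLR*, 26, 2025.

S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

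D. Holzmüller and I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. *JMLR*, 23, 2022.

A. Joudaki et al. Barriers for learning in an evolving world: Mathematical understanding of loss of plasticity. *ICLR*, 2026.

P. Kirichenko, P. Izmailov, and A. G. Wilson. Last layer re-training is sufficient for robustness to spurious correlations. *ICLR*, 2023.

M. Kleinman, A. Achille, and S. Soatto. Critical learning periods emerge even in deep linear networks. *ICLR*, 2024.

T. LaBonte and V. Muthukumar. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444, 2026.

C. Lyle et al. Disentangling the causes of plasticity loss in neural networks. arXiv:2402.18762, 2024.

H. Maennel, O. Bousquet, and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.

M. Pezeshki et al. Gradient starvation: A learning proclivity in neural networks. *NeurIPS*, 2021.

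A. Saxe, J. McClelland, and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

R. Zhao, M. Zhang, J. Dai, J. Wu, C. Zhu, and T. Che. Rare gate disagreements can limit plasticity: When gradient flow mispredicts finite-batch SGD. arXiv:2610.11475, 2026.

## A Notation and properties of the flow

**Solutions.** The right side of (2) is upper semicontinuous, with nonempty compact convex values and linear growth. Global solutions therefore exist (Filippov, 1988). To enforce the convention on silent units, fix each unit when it becomes silent and continue with the others, restarting at a switch.

An absolutely continuous function has derivative zero almost everywhere on its zero set. The chain rule for $[u\cdot z]_+$ thus holds almost everywhere, with any admissible gate. It gives $\dot L=-\|\dot\theta\|^2$, where $\theta$ collects the parameters.

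Also, $c_j^2-\|u_j\|^2$ is conserved (Du et al., 2018). Hence $c_j$ keeps its sign and

$$|c_j|\ge\max\{\|u_j\|,\tfrac{\sqrt3}{2}|c_j(0)|\}.$$

We call a unit positive or negative according to this sign. Negating $(y,s,c,v)$ exchanges the two types and preserves our assumptions.

**Notation.** Put

$$\kappa=\sqrt{1+\rho^2},\quad z_\pm=(0,\pm\rho,1),\quad b_\pm=b\pm\rho v,\quad \mu=\frac{2r-1}4,\quad C=\sum_jc_j^2.$$

The letter $K$, and the constants in $O(\cdot)$ and $\asymp$, depend only on the data, $r$ and $\rho$ unless stated otherwise. They may change between occurrences. The notation $o(1)$ refers to $\varepsilon\to0$, uniformly in the width and the solution. We have $|f|\le KC$ and $C(t)\le\varepsilon^2e^{Kt}$.

For the current training distribution, define

$$\Psi(u)=\tfrac12\mathbb E\big[y[u\cdot z]_+\big],\qquad \mathcal G(u)=\big\{\tfrac12\mathbb E[y\sigma(z)z]:\sigma\text{ admissible for }u\big\}.$$

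The map $\mathcal G$ has a closed graph and finitely many values, each compact. It contains the Clarke subdifferential of $\Psi$. Every $G\in\mathcal G(u)$ satisfies $G\cdot u=\Psi(u)$. In (2), $\widetilde G_j=G_j+O(C)$, where $G_j\in\mathcal G(u_j)$ uses the same gates.

**The random event.** The proofs name finitely many open sets of normalized initial units, each with positive probability. By Hoeffding's inequality, each contains a fraction at least $1/K$ of the units with probability at least $1-Ke^{-n/K}$. We work on this event, which does not depend on $\varepsilon$.

## B Mathematical statements and proofs

### B.1 The cue captures every unit that is not silent

**Theorem 1 (Starvation after removal).** *Assume the setting of Section 3 and condition (3). There are $K,T_0,\varepsilon_0,\beta>0$, depending only on the data, $r$ and $\rho$, with the following property. At every width $n$, with probability at least $1-Ke^{-n/K}$, these statements hold for all $0<\varepsilon\le\varepsilon_0$ and all solutions.*

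*(a) $M^{\rm W}(t)\ge\beta$ for all $t\ge K\log(1/\varepsilon)$.*

*(b) In B, and in the removal run with any $T\ge T_0$, every hidden unit is affine on the cue-free inputs at all times $t\ge T_0$. Consequently $M(t)=0$, and no linear head on these features has cue-free loss below $\log2$.*

The last assertion follows from the preceding one and the identity

$$\mathbb E\log(1+e^{-yf(x,0)})=\log2-\tfrac12M+\mathbb E\log\cosh(f(x,0)/2). \tag{4}$$

Define the open convex cone $\mathcal K=\{u:\rho v>\|w\|+|b|\}$. It contains $z_+$. A unit in $\mathcal K$ is active exactly when $s=\rho$, so (1) gives $\mathcal G(u)=\{\mu z_+\}$ there for run B.

**Lemma 1 (Only one direction can grow).** *In B, suppose that $u$ is not silent and $\lambda u\in\mathcal G(u)$ for some $\lambda\ge0$. Then $\lambda u=\mu z_+$.*

*Proof.* Write $G=\lambda u$. Let $\Sigma_a$ and $\Sigma_c$ be the contributions of agreeing and conflicting examples to $\frac12\mathbb E\sigma$. Then

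$$G_v=\rho(\Sigma_a-\Sigma_c),\qquad \|G_w\|+|G_b|\le2(\Sigma_a+\Sigma_c).$$

Suppose first that some agreeing example has positive preactivation. We claim that $(1-r)\Sigma_a\ge r\pi\Sigma_c$.

- If $\pi$ is the smallest atom probability, then $\Sigma_a\ge r\pi/2$ and $\Sigma_c\le(1-r)/2$.
- Otherwise put $Y=\frac12\mathbb E[\sigma(x,\rho,1)+\sigma(x,-\rho,1)]$. Then $\Sigma_a\ge r\pi Y$ and $\Sigma_c\le(1-r)Y$.

Since $\Sigma_a>0$, condition (3) now gives $G\in\mathcal K$. Thus $\lambda>0$, $u\in\mathcal K$, and $G=\mu z_+$.

Suppose instead that no agreeing example has positive preactivation. Let $m_\pm$ be the maximum of $w\cdot x$ over class $\pm1$. Zero class means give $m_\pm\ge0$, and our supposition gives $b_\pm+m_\pm\le0$.

The largest preactivations of conflicting examples are $b_-+m_+$ for label $1$ and $b_++m_-$ for label $-1$. Their sum is nonpositive and $u$ is not silent. One is therefore positive and the other negative.

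If $b_++m_->0$, only examples with label $-1$ contribute to $\Psi$. Then $\lambda\|u\|^2=\Psi(u)<0$, which is impossible.

If $b_-+m_+>0$, then $\Psi(u)>0$ and $\lambda>0$. The gate vanishes when $s=\rho$ and $y=-1$, so

$$\rho G_b+G_v=\rho\,\mathbb E[y\sigma\mathbf 1_{s=\rho}]\ge0.$$

However, $b_+<0$ and $b_-\le0$. Thus $2\rho(\rho b+v)=(\rho^2+1)b_++(\rho^2-1)b_-<0$, a contradiction. □

**Lemma 2 (Capture).** *Fix $\delta>0$ and then any sufficiently large $T_0$. For small $\varepsilon$, each unit of B is either silent at $T_0$ or satisfies*

$$\big\|u_j/|c_j|-z_\pm/\kappa\big\|\le\delta, \tag{5}$$

*where $\pm$ is the sign of $c_j$. A positive unit with $\Psi(u_j)>0$ at some time in $[0,T_0]$ is not silent at $T_0$.*

*Proof.* Consider a positive unit. All $O(C)$ errors are $o(1)$ on bounded time intervals.

Lemma 1 with $\lambda=0$, together with the finiteness of the values of $\mathcal G$, gives $\gamma>0$ such that $\|G\|\ge\gamma$ whenever the unit is not silent. During that time,

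$$\frac{d}{dt}\Psi(u)=c\,G\cdot\widetilde G\ge c\gamma^2/2.$$

Initially $\Psi(u)\ge-Kc(0)$. After a bounded time, the unit is therefore silent or has $\Psi(u)>0$. Once positive, $\Psi(u)$ stays positive through $T_0$.

Put $\hat u=u/c$, so that $\|\hat u\|\le1$. Then

$$\frac d{dt}\Psi(\hat u)=\|G\|^2-(G\cdot\hat u)^2+o(1).$$

Fix $\delta'>0$. Consider the compact set of pairs with $\|\hat u\|\le1$, $G\in\mathcal G(\hat u)$, $\|G\|\ge\gamma$, and $0\le\Psi(\hat u)\le\mu\kappa-\delta'$. The main term can vanish only if $\hat u=G/\|G\|$. Lemma 1 would then give $\Psi(\hat u)=\mu\kappa$, which is excluded. The main term is therefore bounded below by a positive constant. After a further bounded time, $\Psi(\hat u)$ reaches and stays above $\mu\kappa-\delta'$.

Finally, let $\psi^*>0$ be the maximum of $\Psi$ on the unit ball. A maximizer $u$ has norm one and globally maximizes $\Psi-\psi^*\|\cdot\|$. Hence $\psi^*u\in\mathcal G(u)$. By Lemma 1, the unique maximizer is $z_+/\kappa$, with value $\mu\kappa$. Taking $\delta'$ small proves (5). □

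We call the units that are not silent at $T_0$ *survivors*. Let $C_\pm$ be the sum of $c_j^2$ over survivors of each sign.

### B.2 Keeping the cue

In this subsection and the next, $K$ is independent of $\delta$ and $T_0$. Dependence on them is written $O_\delta$.

**Lemma 3 (Persistence).** *Fix a small $\delta$, then $T_0$, then a sufficiently small $\varepsilon$. At all times $t\ge T_0$ in B, survivors satisfy (5) with $2\delta$ in place of $\delta$, and*

$$C_\pm(t)\asymp\min\{1,\varepsilon^2e^{2\mu\kappa t}\}. \tag{6}$$

*Proof.* We first check (6) at $T_0$. The upper bound follows from $\frac d{dt}\log c\le\mu\kappa+O(C)$.

For the lower bound, a fixed fraction of the units are positive and start in $\mathcal K$. They remain there because $\dot u=c(\mu z_++O(C))$. For each of them, $c+b_+/\kappa$ starts above $c(0)$, is at most $2c$, and has logarithmic growth rate $\mu\kappa+O(C)$. This proves (6) at $T_0$.

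Now work until the first time a survivor reaches distance $2\delta$. The two groups see different cue values and evolve independently. We treat the positive group.

On $s=\rho$, the output is $a+k\cdot x$, where

$$a=\sum c_jb_{j,+}\asymp C_+,\qquad k=\sum c_jw_j.$$

The loss on these inputs is

$$\mathcal L(a,k)=-\mu a+\mathbb E\big[\log(2\cosh((a+k\cdot x)/2))\mathbf 1_{s=\rho}\big].$$

It is coercive because $\mu<1/4$, and it is strongly convex on compact sets. Its minimizer is $(a^*,0)$ with $a^*=\log\frac r{1-r}$. Since $\mathcal L$ decreases, $(a,k)$ stays in a fixed compact set and $C_+\le K$.

Write $(g,h)=-\nabla\mathcal L$. Using $\mathbb E[x\mid s]=0$ and the monotonicity of $\tanh$, we obtain

$$\dot u_j=c_j\big(gz_++(h,0,0)\big),\qquad g=\mu-\tfrac14\tanh(a/2)+O(\|k\|),$$

together with $\|h\|\le K\|k\|$ and $h\cdot k\le0$. Thus $\frac d{dt}\sum\|w_j\|^2=2h\cdot k\le0$. By Cauchy–Schwarz, $\|k\|$ and $\|h\|$ remain $O_\delta(\varepsilon)$.

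Let $T_1$ be the first time at which $a=a^*-\sqrt\varepsilon$. Before $T_1$, we have $g\ge(a^*-a)/K>0$ and

$$\dot a=g\Big(\kappa^2C_++\sum b_{j,+}^2\Big)+O(\|h\|C_+)\ge a(a^*-a)/K. \tag{7}$$

Hence $T_1=O_\delta(\log(1/\varepsilon))$, and $\int_{T_0}^{T_1}\|h\|\,dt=o(1)$.

At $T_1$ the excess loss is $O_\delta(\varepsilon)$. From then on, $a$ stays near $a^*$ and $C_+\ge1/K$. The inequality $\dot{\mathcal L}\le-C_+(g^2+\|h\|^2)$ and strong convexity give exponential decay of the excess loss. Therefore $\int_{T_1}^\infty(|g|+\|h\|)\,dt=o(1)$.

For $\hat u=u_j/c_j$,

$$\dot{\hat u}=g\big(z_+-(z_+\cdot\hat u)\hat u\big)+O(\|h\|).$$

With $\zeta=\hat u-z_+/\kappa$, direct expansion gives

$$\zeta\cdot\big(z_+-(z_+\cdot\hat u)\hat u\big)=-(z_+\cdot\hat u)\|\zeta\|^2-(z_+\cdot\zeta)^2/\kappa\le0.$$

It follows that $\|\zeta\|\le\delta+K\int(\|h\|+[-g]_+)\,dt=\delta+o(1)$. The distance $2\delta$ is never reached.

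To finish (6), put $Z=\sum(c_j+b_{j,+}/\kappa)^2\asymp C_+$. Then

$$\frac d{dt}\log Z=2\kappa g+O(\|h\|)=2\mu\kappa+O(a)+O_\delta(\varepsilon).$$

By (7), the errors have integral at most $K$ until $a=a^*/2$. After that time, $C_+\asymp1$. □

### B.3 Removing the cue

*Proof of Theorem 1(b).* Since $0<r<1$, a silent unit is silent at both $(x,\rho)$ and $(x,-\rho)$ for every $x$ in the support. It is also silent at $(x,0)$ and remains fixed after removal.

For small $\delta$, Lemma 3 gives $b_j>\|w_j\|$ for every survivor. Such a unit is affine on the cue-free inputs. This proves the claim for B.

Remove the cue at $T\ge T_0$. Put $\bar c_j=|c_j(T)|$ and $\bar C=C_+(T)+C_-(T)\le K$. Work until the first time a survivor has $b_j=\|w_j\|$.

The output is now $a+k\cdot x$, with $a=\sum c_jb_j$ and $k=\sum c_jw_j$ summed over all survivors. By (4), the loss is

$$\mathcal L(a,k)=\log2+\mathbb E\log\cosh((a+k\cdot x)/2).$$

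Its initial excess over $\log2$ is at most $K\bar C^2$, and it is strongly convex on the relevant sublevel set. With $(g,h)=-\nabla\mathcal L$,

$$\dot b_j=gc_j,\qquad \dot w_j=c_jh,\qquad \dot c_j=gb_j+h\cdot w_j,\qquad \dot v_j=0.$$

The frozen cue weight gives $|c_j|\ge|v_j|\ge\bar c_j/2$. Hence $\dot{\mathcal L}\le-\frac14\bar C(g^2+\|h\|^2)$, and

$$|g|+\|h\|\le K\bar C\,e^{-\bar C(t-T)/K}.$$

This bound has integral at most $K$, so $|c_j|\le K\bar c_j$.

As in Lemma 3, $\sum\|w_j\|^2$ is nonincreasing and $\|h\|\le K\|k\|$. Therefore $\|h\|+\|k\|\le K\delta\bar C$. The geometric mean of the two bounds on $h$ yields

$$\int_T^t\|h\|\le K\sqrt\delta,\qquad \|w_j\|\le K\sqrt\delta\,\bar c_j. \tag{8}$$

Up to this error, $(c_j,b_j)$ undergoes the hyperbolic motion familiar from linear networks (Saxe et al., 2014). Let $\tau=\int_T^tg$ and $\sinh\phi=1/\rho$. For a survivor of sign $\pm$, integrating the equations for $|c_j|+b_j$ and $|c_j|-b_j$ gives

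$$\frac{b_j}{\bar c_j}=\frac\rho\kappa\sinh(\phi\pm\tau)+O(\sqrt\delta),\qquad \frac{|c_j|}{\bar c_j}=\frac\rho\kappa\cosh(\phi\pm\tau)+O(\sqrt\delta).$$

Consequently, on every cue-free input,

$$f=\frac{\rho^2}{2\kappa^2}\Big[C_+(T)\sinh(2\phi+2\tau)-C_-(T)\sinh(2\phi-2\tau)\Big]+O(\sqrt\delta\,\bar C).$$

By (6), $C_+(T)\asymp C_-(T)$. We can therefore choose $\tau_0\in(0,\phi)$, independently of $\delta$ and $T$, so that the bracket is at least $\bar C/K$ at $\tau_0$ and at most $-\bar C/K$ at $-\tau_0$.

Take $\delta$ small. Since $\dot\tau=-\frac12\mathbb E\tanh(f/2)$, this derivative is negative at $\tau_0$ and positive at $-\tau_0$. Starting from zero, $\tau$ reaches neither endpoint. Thus

$$b_j/\bar c_j\ge(\rho/\kappa)\sinh(\phi-\tau_0)-K\sqrt\delta.$$

For small $\delta$, (8) makes $b_j$ strictly larger than $\|w_j\|$, so the stopping time never occurs. Fix such a $\delta$, then $T_0$, and finally $\varepsilon_0$. □

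### B.4 The cue-free reference

*Proof of Theorem 1(a).* Here $\Psi$ and $\mathcal G$ refer to W. ReLU units span all functions on a finite set, so (1) implies $\Psi\not\equiv0$. Call a unit *useful* if $c_j\Psi(u_j)>0$. A fixed fraction of the units are initially useful.

Whenever $\Psi(u)\ne0$, the set $\mathcal G(u)$ omits zero. By finiteness, its elements have norm at least some $\gamma>0$.

Fix a small $\eta>0$, with constants below independent of $\eta$. While $C\le\eta$, a useful unit satisfies

$$\frac d{dt}|\Psi(u_j)|\ge|c_j|\gamma^2/2\ge\max\{|c_j(0)|,|\Psi(u_j)|\}/K.$$

It stays useful and grows exponentially. Thus $C$ reaches $\eta$ at a time $t_1\le K\log(1/\varepsilon)$.

Before becoming useful, a unit satisfies $\frac d{dt}c_j^2\le K\eta c_j^2$. Evaluate each $c_j^2$ when the unit becomes useful, or at $t_1$ if that comes first. Their sum is at most $\varepsilon^2e^{K\eta t_1}\le\varepsilon$, provided $\eta$ is small.

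A useful unit satisfies $\frac d{dt}c_j^2\le Kc_j^2\le K\|\dot u_j\|^2$. Summing and integrating gives

$$\eta\le\varepsilon+K\big(L(0)-L(t_1)\big).$$

Since $L(0)\le\log2+K\varepsilon^2$, we obtain $L(t)\le\log2-\eta/K$ for all $t\ge t_1$ and small $\varepsilon$. Identity (4) completes the proof. □

### B.5 Symmetric training on XOR

The XOR problem is invariant under the group of order eight generated by $w_1\mapsto-w_1$, $w_2\mapsto-w_2$, and

$$(c,w_1,w_2,v,b)\mapsto(-c,w_2,w_1,-v,b).$$

The *symmetrized initialization* draws $n/8$ positive units as in Section 3 and includes all their images. A solution is *symmetric* if these relations persist. Such solutions exist: solve (2) for one representative of each orbit and define the other gates by symmetry. The random event of Appendix A, and hence Theorem 1, also applies to this initialization.

**Theorem 2 (Interventions on XOR).** *Let $\rho\ge4$ and $0.9\le r<1$. There are $K,T_0,\varepsilon_0>0$, depending only on $r$ and $\rho$, such that the following holds at every width $n$ divisible by eight. With probability at least $1-Ke^{-n/K}$ over the symmetrized initialization, all symmetric solutions with $0<\varepsilon\le\varepsilon_0$ and $T\ge T_0$ satisfy these statements.*

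*(a) In W and N,*

$$f(x,0)=M(t)\,y,\qquad M(t)=\log t+\log\log t+O(1)\quad(t\to\infty), \tag{9}$$

*where the bounded term may depend on the run.*

*(b) In B and the removal run, $f(x,0)=0$ on all four inputs for all $t\ge T_0$.*

*(c) The randomization run satisfies (9). However, $|M(t)|\le K\varepsilon^2$ for $T\le t\le T+1/(K\varepsilon^2)$.*

*(d) If the cue before time $T$ instead has reliability one, the removal run satisfies (9).*

We first reduce the dynamics. Symmetry gives

$$f(x,0)=My,\qquad f(x,s)=Fy+Ss/\rho\quad\text{for }s=\pm\rho.$$

Let $\Phi(u)$ and $\Xi(u)$ be the averages of $y[u\cdot z]_+$ and $(s/\rho)[u\cdot z]_+$ over the eight inputs. Then $F=\sum c_j\Phi(u_j)$ and $S=\sum c_j\Xi(u_j)$. Each image contributes as much to these sums as its representative, so it suffices to follow positive units.

Write $\omega=|w_1|$ and $\nu=|w_2|$. The identity $[b+\nu]_++[b-\nu]_+=b+\max\{|b|,\nu\}$ gives

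$$\Phi(u)=\frac18\sum_\pm\big(\max\{|b_\pm|,\omega\}-\max\{|b_\pm|,\nu\}\big).$$

We also have $|\Xi(u)|\le\rho|v|$.

In (2), each agreeing and conflicting example has weight, respectively,

$$p=\frac{r}{4(1+e^{F+S})},\qquad q=\frac{1-r}{4(1+e^{F-S})}.$$

At $s=\pm\rho$, let $U_\pm$ and $D_\pm$ be the sums of the gates over the two examples with label $1$ and label $-1$, respectively. Put

$$g_+=pU_+-qD_+,\qquad g_-=qU_--pD_-.$$

A prime denotes $c^{-1}d/dt$. Then

$$b'=g_++g_-,\qquad v'=\rho(g_+-g_-),\qquad b_\pm'=(\rho^2+1)g_\pm-(\rho^2-1)g_\mp. \tag{10}$$

Of two opposite inputs, the one with larger preactivation has at least as large a gate. Therefore, almost everywhere,

$$\omega'\ge p\mathbf 1_{|b_+|<\omega}+q\mathbf 1_{|b_-|<\omega},\qquad -\nu'\ge q\mathbf 1_{|b_+|<\nu}+p\mathbf 1_{|b_-|<\nu}. \tag{11}$$

In particular, $\omega$ never decreases and $\nu$ never increases.

### B.6 One useful orbit is enough

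**Lemma 4 (Learning XOR).** *There is $\eta>0$, depending only on $\rho$, with the following property. Suppose a symmetric solution uses $r=1/2$ from time $t_0$ onward. If $C(t_0)\le\eta$ and some positive unit has $\Phi>0$ at $t_0$, then (9) holds.*

*For training without the cue, (9) holds from any state with a positive unit satisfying $\omega>\max\{|b|,\nu\}$. No bound on $C(t_0)$ is needed in that case.*

*Proof.* Put $\Lambda=4(p+q)$ and $\chi=(p-q)/(p+q)$. With gradients computed from the current gates,

$$\widetilde G=\Lambda(\nabla\Phi+\chi\nabla\Xi).$$

At $r=1/2$, we have $\chi S\le0$ and $|\chi|\le|S|$. The latter follows from $|\log(p/q)|\le2|S|$. Fix a small $\delta$ and work while $|S|\le\delta$, with constants independent of $\delta$.

For a positive unit, let $t_j=\inf\{t\ge t_0:\Phi(u_j(t))>0\}$. If this time is finite, put $m_j=c_j(t_j)$ and use the clock $J=\int_{t_j}^t\Lambda c_j$. Then $du/dJ=\nabla\Phi+O(\delta)$.

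When $\Phi>0$, at least one of $|b_\pm|$ is below $\omega$. Hence $\|\nabla\Phi\|\ge1/8$ and $d\Phi/dJ\ge1/64-K\delta>0$. Thus $\Phi$ stays positive after $t_j$, and (11) gives $d\omega/dJ\ge1/16$.

Let $R=\|(w_2,v,b)\|$. Direct calculation gives

$$R\frac{dR}{dJ}=\frac18\sum_\pm\big((U_\pm-1)b_\pm-\max\{|b_\pm|,\nu\}\big)+O(\delta R).$$

Each summand is nonpositive, so $dR/dJ\le K\delta$. Initially $R\le m_j$. For small $\delta$, it follows that $\omega>\kappa R\ge|b_\pm|$ whenever $J\ge32\kappa m_j$.

At those times $U_\pm=1$. Since $\sum_\pm\max\{|b_\pm|,\nu\}\ge R/2$, we obtain $dR/dJ\le-1/32$ while $R>0$. Hence $R$ reaches zero by $J=Km_j$ and stays there.

Until then, $c_j\le Km_j$. Afterwards, $\Xi(u_j)=0$. Consequently,

$$|c_j\Xi(u_j)|\le Km_j^2\quad(t\ge t_j),\qquad \int_{t_j}^t\Lambda|c_j\Xi(u_j)|\le Km_j^2. \tag{12}$$

Assign the same $t_j$ to all images of a unit, and set $V(t)=\sum_jc_j(\min\{t,t_j\})^2$. Let $S_1$ be the contribution to $S$ from units with $t_j\le t$. The other representatives have $\Phi\le0$, so

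$$\dot V\le2\Lambda\chi(S-S_1)\le2\delta\Lambda|S_1|.$$

By (12), $V(t)\le C(t_0)+K\delta V(t)$. Thus $V\le2\eta$ and $|S|\le KV\le2K\eta$. Taking $\eta$ small makes $|S|<\delta$, so these bounds hold forever.

We have $\int^\infty\Lambda=\infty$. Otherwise Grönwall's inequality would bound the parameters, and $\Lambda$ would be bounded away from zero. Each unit with finite $t_j$ therefore eventually has $R=0$, and its $\omega$ tends to infinity. All other units stay bounded.

Let $F_1=\sum c_j\omega_j/4$ over the units with finite $t_j$, counting each image as its representative. Then $F=F_1+O(1)$ and $M=F_1+O(1)$. Eventually $\dot\omega_j=\Lambda c_j/4$ and $\dot c_j=\Lambda\omega_j/4$. With constants now depending on the run,

$$\dot F_1\asymp\Lambda F_1\asymp F_1e^{-F_1}.$$

Integration gives $e^{F_1}/F_1\asymp t$, which proves (9).

Without the cue, repeat the argument with $b_\pm=b$, $F=M$, $S=\chi=0$, and $R=\|(w_2,b)\|$. Then $V$ is nonincreasing, so no smallness assumption is required. □

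### B.7 Retracing the capture

For positive units, define the open cone

$$\mathcal C=\{b_+>\max\{\omega,\nu\},\ b_-<-\max\{\omega,\nu\}\}\supset\mathcal K.$$

In this cone,

$$\Phi=0,\qquad \Xi=b_+/2,\qquad u'=2(p-q)z_+. \tag{13}$$

It is forward invariant while $p>q$.

Put $q_0=(1-r)/8$, and take $T_0\ge0.45/q_0$ in Lemma 2. On $[0,T_0+1]$, we have $q=(1+o(1))q_0$ and $p\ge(9-o(1))q_0$. Each positive survivor enters $\mathcal C$ by $T_0$. Let $t_*$ be the last of these entry times.

**Lemma 5 (The last unit is suited to XOR).** *For small $\varepsilon$, we have $t_*>0$, and every positive survivor entering at $t_*$ has $\omega>\nu$ at that time.*

*Proof.* Divide each unit by its initial $c$. Its incoming coordinates then start in $[-1/4,1/4]$, and $c\ge\sqrt3/2$ throughout.

*Units with $\omega\le\nu$ enter early.* Suppose that a survivor enters at $t_e>0$ with $\omega\le\nu$. By (11), this inequality holds at all earlier times.

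If an agreeing example has positive preactivation, (10) gives $v'/\rho\ge p-4q$.

Otherwise $b_+\le-\omega$ and $b_-\le-\nu$. Since the unit is not silent, $b_++\nu>0$. It follows that $\nu>\omega$, $D_+=1$ and $U_-=0$. In this case $v'/\rho\ge-q$ and $\nu'\le-q$.

In both cases,

$$\Big(\frac v{6\rho}-\nu\Big)'\ge\Big(\frac56-o(1)\Big)q_0.$$

Set $X=q_0\int_0^{t_e}c\,dt$ and $\Delta=v(t_e)-v(0)$. Then

$$\big(\tfrac56-o(1)\big)X\le\tfrac14+\frac\Delta{6\rho}.$$

Equation (10) also gives $|b'|\le v'/\rho+8q$. At entry, $\rho v=|b|+\nu$. Hence

$$\Delta\le\frac14+\frac1\rho\Big(\frac12+\frac\Delta\rho+(8+o(1))X\Big).$$

Using $\rho\ge4$, we get $[\Delta]_+\le\frac25+(\frac{32}{15}+o(1))X$. Substitution yields $X\le\frac{24}{67}+o(1)$. Therefore

$$q_0t_e\le2X/\sqrt3<0.42.$$

*Some survivor enters later.* Fix a small $\eta>0$, depending on $r$ and $\rho$. Consider a positive unit starting in the open set

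$$\nu<\eta,\qquad |b_-|<\eta,\qquad 2\eta<\omega<3\eta,\qquad -\tfrac14<b<-\tfrac14+\eta.$$

This set has positive probability, and on it $b_+=-1/2+O(\eta)$.

While $b_++\omega<0$, the unit is inactive at $s=\rho$, so $g_+=0$. If $b_-\ge\eta$, then $g_-\le2(q-p)<0$. If $b_-\le-\eta$, then $g_-\ge0$. Thus $|b_-|\le\eta$ persists.

The pair $(v,b)$ moves parallel to $(-\rho,1)$, so it changes by only $O(\eta)$. Moreover, $\omega'=q$, and the conservation law gives $c^2=1+\omega^2+O(\eta)$. For $t\le0.45/q_0$, we conclude that

$$\omega(t)=\sinh(q_0t)+O(\eta)+o(1)<0.47.$$

The inequality $b_++\omega<0$ therefore persists throughout this interval, and the unit has not entered $\mathcal C$.

At its end, $\Psi(u)=q_0\omega-O(\eta)>0$. The unit survives by Lemma 2. Hence $q_0t_*\ge0.45$, and the first part proves the claim. □

*Proof of Theorem 2.* We prove the theorem with $T_0+1$ in place of $T_0$.

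*(a)* The initial conditions required by Lemma 4 contain open sets of positive probability, and $C(0)=\varepsilon^2$.

*(b)* Theorem 1 gives $M=0$, and symmetry gives $f(x,0)=My$.

*(c)* Define $\tau(t)=2\int_{t_*}^t(p-q)$. By (13), while $\tau>0$ every positive survivor follows the linear system

$$\frac{du}{d\tau}=cz_+,\qquad \frac{dc}{d\tau}=z_+\cdot u.$$

Its state is thus a function of $\tau$ alone. It lies in $\mathcal C$ for $\tau>0$ and in its closure at $\tau=0$.

After $T_0$, all other units are silent and $F=0$. The variable $\tau$ then solves a scalar autonomous equation in each phase. In B its speed at $T_0$ is positive, so it increases until $T$.

Randomization uses the same eight inputs, so silent units remain silent. While $\tau>0$,

$$\dot\tau=-\tfrac14\tanh(S/2).$$

By (13) and Lemma 5, $S$ is a continuous positive function of $\tau$ on $[0,\tau(T)]$. Therefore $\tau$ returns to zero at a finite time $t^\sharp$. Every survivor is then back at its state from time $t_*$.

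For $\tau(T_0)\le\tau\le\tau(T)$, the network revisits states of B in which $M=0$. For $0\le\tau\le\tau(T_0+1)$, we have $C=O(\varepsilon^2)$, so both $M$ and $\dot\tau$ are $O(\varepsilon^2)$. Since $\tau(T_0+1)\ge1/K$,

$$t^\sharp-T\ge1/(K\varepsilon^2),\qquad |M|\le K\varepsilon^2\quad\text{on }[T,t^\sharp].$$

Consider a unit that entered at $t_*$. At $t^\sharp$ it satisfies $\omega>\nu$, $b_+\ge\omega$ and $b_-\le-\omega$, with equality in at least one of the last two relations. Also $p<q$, because $S>0$.

Suppose that $\Phi\le0$ for this unit on a short interval after $t^\sharp$. Since $\omega>\nu$, continuity forces $b_+\ge\omega$ and $b_-\le-\omega$ there. Then $D_+=2$ and $D_-=0$, so

$$g_+\le2(p-q)<0,\qquad g_-\ge0.$$

By (10), $b_+$ strictly decreases and $b_-$ strictly increases. By (11), $\omega$ does not decrease. The relation that held with equality is immediately violated, a contradiction.

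Thus $\Phi>0$ at times arbitrarily soon after $t^\sharp$. At such a time $C=O(\varepsilon^2)$, and Lemma 4 proves (9).

*(d)* Consider normalized positive units in a small neighborhood of

$$w_1=\tfrac15,\qquad w_2=0,\qquad b=-\tfrac3{20},\qquad \rho v=-\tfrac1{10}.$$

They satisfy $b_++\omega<0$ and $b_-+\nu<0$. They are therefore silent on the four inputs of the perfect-cue run and remain fixed until $T$. They also satisfy $\omega>\max\{|b|,\nu\}$. The cue-free part of Lemma 4 applies at removal and proves (9). □
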